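\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\sU}{\mathscr U}
\newcommand{\sZ}{\mathscr Z}
\newcommand{\sD}{\mathscr D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\La}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Linear Quadratic Overtaking Optimal Control of\\ Self-Adjoint Dissipative Systems, and the\\ Critical Dimension Six for the Heat Equation}
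\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system $\dot X=AX+Bu$ in a Hilbert space, with $A$ self-adjoint and non-positive and $B$ bounded, is considered on an infinite horizon with running cost $|X|^2+|u|^2$. Stabilizability is not assumed, so all controls may have infinite cost. It is proved that an overtaking optimal control exists at every initial state if and only if the graph of $(\si-A)^{-1}B$ is a $\frac12$-H\"older continuous function of $\si>0$. In that case the control is square integrable and is given by a bounded feedback. Otherwise it exists only on a meager set of initial states. The same condition is necessary and sufficient for any uniformly positive quadratic weight, when solvability is required for all initial states and all constant linear terms in the cost. For the heat equation on $\R^d$ controlled from a measurable set $\omega$, the condition holds if and only if either $\omega$ is thick, or $\omega$ meets every ball of radius $r\ge1$ in measure at most $Cr^{d-6}$. In particular, for a bounded set of positive measure it holds exactly when $d\ge6$.
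\end{abstract}

\noindent{\bf Keywords.} linear quadratic problem, overtaking optimal control, stabilizability, heat equation, thick set, capacity.

\medskip

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 49J27, 93C20, 35K05

\section{Introduction}

Divergent performance integrals have accompanied infinite horizon optimization since Ramsey \cite{Ramsey}. The usual remedy, due to von Weizs\"acker \cite{Weizsacker} and Gale \cite{Gale}, is to compare two controls through the difference of their costs on long finite intervals. This is the {\it overtaking} criterion; see \cite{CHL} for the general theory. It was applied to finite-dimensional linear quadratic (LQ, for short) tracking in \cite{AL,Leizarowitz,TR}. Existence theorems in infinite dimensions were obtained in \cite{CHJ,BP}, in settings where the state can be driven toward an optimal steady state.

Huang, Yong and Zhou \cite{HYZ} asked how far the criterion can go when stabilizability is dropped and the linear terms of the cost are not integrable. For finite-dimensional systems they proved existence when the controllable part can be split off as a classically solvable problem. They also proved several non-existence theorems, and studied convex control constraints.

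Their splitting works because the controllable part of a finite-dimensional system is stabilizable. This fails for partial differential equations. Consider
\begin{equation}\label{heat0}
\partial_tX=\Delta X+\one_\omega u\quad\hbox{in }(0,\infty)\times\R^d,\qquad X(0)=x\in L^2(\R^d).
\end{equation}
If $|\omega|>0$, this system is approximately controllable, so there is nothing to split off. But it is null controllable \cite{EV,WWZZ}, or exponentially stabilizable \cite{HWW,AM}, only when $\omega$ is {\it thick}, meaning that all balls of some fixed radius meet $\omega$ in measure bounded away from zero. In the absence of stabilizability, Da Prato and Delfour \cite{DD} solve LQ problems on the set of initial states of finite cost, using unbounded solutions of the Riccati equation. Han and Zuazua \cite{HZ} treat weakly controllable hyperbolic systems for sufficiently smooth initial states. For \eqref{heat0} with $\omega$ not thick, the states of finite cost form a meager set. The question of \cite{HYZ} then becomes: for which systems does the overtaking criterion solve the problem at {\it all} initial states?

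We answer this question under the following hypothesis, which is in force throughout.

\medskip

{\bf(H)} $H$ and $U$ are real Hilbert spaces, $A:\sD\subseteq H\to H$ is self-adjoint with $A\le0$, and $B:U\to H$ is linear and bounded.

\medskip

Let $\sU_{loc}=L^2_{loc}([0,\infty);U)$ and $\sU_0=L^2(0,\infty;U)$. For $x\in H$ and $u(\cdot)\in\sU_{loc}$, let $X(\cdot)$ be the mild solution of
\begin{equation}\label{state}
\dot X(t)=AX(t)+Bu(t),\quad t\ge0,\qquad X(0)=x.
\end{equation}
The cost up to time $T$ is
\begin{equation}\label{cost}
J_T(x;u)=\int_0^T\Big(\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}+2\ip{q}{X}+2\ip{\rho}{u}\Big)dt.
\end{equation}
Here $\ell=(q,\rho)$ is a constant element of $\KK=H\times U$, and $W=\left(\begin{smallmatrix}Q&S^*\\ S&R\end{smallmatrix}\right)$ is a {\it weight}, by which we always mean a bounded, self-adjoint, uniformly positive operator on $\KK$. Let $\sU$ be $\sU_{loc}$ or $\sU_0$.

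\medskip

{\bf Problem (LQ).} Given $x\in H$, find $\bar u\in\sU$ such that
$$\limsup_{T\to\infty}\big[J_T(x;\bar u)-J_T(x;u)\big]\le0,\qquad\forall u\in\sU.$$

Such a $\bar u$ is called an {\it overtaking optimal control} at $x$ over $\sU$. The case $W=I$, $\ell=0$ will be called {\bf Problem (LQ)$_0$}. Our main results are the following.

\medskip

(i) Problem (LQ)$_0$ is solvable at every $x\in H$, over either control class, if and only if
\begin{equation}\label{C0}
(A^2+BB^*)^{1/2}+A\le\kappa\,(A^2+BB^*)
\end{equation}
as quadratic forms on $\sD$, for some $\kappa>0$. Equivalently, the orthogonal projection onto the graph of $(\si-A)^{-1}B$ is $\frac12$-H\"older continuous in $\si>0$. If this holds, the solution is a bounded state feedback, and its cost on $[0,T]$ exceeds the minimum on $[0,T]$ by $o(1)$. If it fails, the problem is solvable only on a meager set (Theorems \ref{feedback} and \ref{main}).

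\medskip

(ii) For any fixed weight $W$, Problem (LQ) is solvable over $\sU_{loc}$ for all $(x,q,\rho)$ if and only if the same condition \eqref{C0} holds (Theorem \ref{main}). So this property belongs to the system and does not depend on the weight.

\medskip

(iii) For the heat equation \eqref{heat0}, condition \eqref{C0} holds if and only if $\omega$ is thick or
$$\sup_{a\in\R^d,\ r\ge1}r^{6-d}\,|\omega\cap\cO_r(a)|<\infty,$$
where $\cO_r(a)$ is the ball with center $a$ and radius $r$ (Theorem \ref{heat}).

\medskip

Thus the overtaking criterion adds to the stabilizable heat equations exactly those whose control set has codimension at least six at large scales. Solvability at all initial states is not monotone in $\omega$. In $\R^6$ it holds for a ball, fails for a half-space, and holds again for the whole space.

Section 2 contains the preliminaries. Existence is proved in Section 3 for Problem (LQ)$_0$ and in Section 4 for general costs. Section 5 proves necessity and states the full criterion. Section 6 treats the heat equation, and Section 7 records the limits of the results.

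\section{Preliminary Results}

We write $\La=-A$. The letter $C$ denotes constants that may change from line to line. For $0<T\le\infty$, the inner product and norm of $L^2(0,T;\KK)$ are denoted by $\ip{\cdot}{\cdot}_T$ and $\|\cdot\|_T$. Let $\sZ(x)$ be the set of pairs $z=(X,u)$ satisfying \eqref{state} with $u\in\sU_{loc}$. Elements of the linear space $\sZ(0)$ are written $\zeta=(\xi,v)$. If $(X,u)\in\sZ(x)$ and $Y\in C^1([0,T];H)\cap C([0,T];\sD)$, then
\begin{equation}\label{dual}
\ip{X(T)}{Y(T)}-\ip{x}{Y(0)}=\int_0^T\Big(\ip{X}{\dot Y-\La Y}+\ip{u}{B^*Y}\Big)dt.
\end{equation}
Conversely, a continuous $X$ that satisfies \eqref{dual} for all $T$ and all constant $Y\in\sD$ is the mild solution.

The restrictions of the elements of $\sZ(0)$ form a closed subspace of $L^2(0,T;\KK)$. Hence $J_T(x;\cdot)$ has a unique minimizing pair $z_T$ on $[0,T]$, which is a bounded linear function of $(x,\ell)$. We denote the minimum by $V_T(x)$. For $z=(X,u)\in\sZ(x)$ and $\zeta=(\xi,v)\in\sZ(0)$,
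\begin{equation}\label{expand}
\begin{gathered}
J_T(x;u+v)-J_T(x;u)=\ip{W\zeta}{\zeta}_T+2\ip{Wz+\ell}{\zeta}_T,\\
\ip{Wz+\ell}{\zeta}_T=\ip{W(z-z_T)}{\zeta}_T.
\end{gathered}
\end{equation}
For Problem (LQ)$_0$ this gives
\begin{equation}\label{regret}
\big[J_T(x;u)-V_T(x)\big]^{1/2}=\|z-z_T\|_T=\sup\big\{\ip{z}{\zeta}_T\bigm|\zeta\in\sZ(0),\ \|\zeta\|_T\le1\big\}.
\end{equation}

There is at most one overtaking optimal control over $\sU$. Indeed, if $u$ and $u+v$ are both overtaking optimal, then
$$\tfrac12\ip{W\zeta}{\zeta}_T=J_T(x;u)+J_T(x;u+v)-2J_T(x;u+\tfrac12v)$$
has non-positive upper limit, so $v=0$. For necessity we shall need only a much weaker property, whose name is borrowed from \cite{Gale}.

\begin{definition}
A control $u\in\sU_{loc}$ is {\it good} at $x$ if
$$\inf_{T>0}\big[J_T(x;u+v)-J_T(x;u)\big]>-\infty,\qquad\forall v\in\sU_0.$$
\end{definition}

An overtaking optimal control over $\sU_{loc}$ or over $\sU_0$ is good.

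Next, set
$$D=(\La^2+BB^*)^{1/2},\qquad E=D-\La,\qquad Z=D+\La,$$
$$My=(\La y,-B^*y),\qquad Ny=(Ey,B^*y).$$
The domain of $D$ is the form domain of $\La^2+BB^*$, which is $\sD$, and $|Dy|=|My|$ there. Condition \eqref{C0} reads
\begin{equation}\tag{C}\label{C}
\ip{Ey}{y}\le\kappa|Dy|^2,\qquad\forall y\in\sD.
\end{equation}
Formally, $Z^{-1}$ solves the algebraic Riccati equation of Problem (LQ)$_0$, and $E$ solves the dual equation. This is the familiar completion of the square for symmetric $A$. In general $Z^{-1}$ is unbounded.

\begin{lemma}\label{ops}
The operator $E$ extends to a bounded operator with $0\le E\le\|B\|$ and $E\le D$. Both $E$ and $N$ vanish on $\ker D=\ker A\cap\ker B^*$. For $y\in\sD$, one has $Ey\in\sD$ and
\begin{gather}
\La Ey+EDy=BB^*y,\label{syl}\\
2\ip{Ey}{Dy}=|Ny|^2,\qquad2\ip{Ey}{\La y}=|B^*y|^2-|Ey|^2,\label{ric}\\
\ip{Ey}{y}=\int_0^\infty|Ne^{-tD}y|^2dt.\label{gram}
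\end{gather}
\end{lemma}

\begin{proof}
We have $\La^2\le D^2\le(\La+\|B\|)^2$ as forms. The square root is monotone on non-negative self-adjoint operators \cite{Heinz}, so $\La\le D\le\La+\|B\|$. This gives the bounds on $E$. They imply $E=0$ on $\ker D$, and $|Dy|=|My|$ identifies $\ker D$. For $y,w\in\sD$,
$$\ip{B^*y}{B^*w}=\ip{Dy}{Dw}-\ip{\La y}{\La w}=\ip{Dy}{Ew}+\ip{Ey}{\La w}.$$
Since $\La$ is self-adjoint, this yields $Ey\in\sD$ and \eqref{syl}. Taking $w=y$ gives \eqref{ric}. By \eqref{ric}, the derivative of $|E^{1/2}e^{-tD}y|^2$ is $-|Ne^{-tD}y|^2$. As $t\to\infty$, $e^{-tD}y$ converges to an element of $\ker D$, so $E^{1/2}e^{-tD}y\to0$. This proves \eqref{gram}.
\end{proof}

\begin{lemma}\label{traj}
Let $y\in\sD$ and $\zeta=(\xi,v)\in\sZ(0)$. Then
\begin{equation}\label{rep}
\ip{\xi(T)}{y}=-\ip{My}{\zeta}_T=\int_0^T\ip{\zeta(t)}{Ne^{-(T-t)D}y}\,dt,\qquad|\ip{\xi(T)}{y}|\le|E^{1/2}y|\,\|\zeta\|_T.
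\end{equation}
Moreover, the pair $z^y(t)=(Ze^{-tD}y,-B^*e^{-tD}y)$ belongs to $\sZ(Zy)$, and
\begin{equation}\label{bdry}
\ip{z^y}{\zeta}_T=-\ip{\xi(T)}{e^{-TD}y}.
\end{equation}
Consequently, for Problem (LQ)$_0$ at $x=Zy$,
\begin{equation}\label{zy}
\|z^y-z_T\|_T\le|E^{1/2}e^{-TD}y|\to0,\qquad T\to\infty.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{dual} to $\zeta$ with $Y(t)=y$, with $Y(t)=e^{-(T-t)D}y$, and with $Y(t)=e^{-tD}y$. This gives the two identities in \eqref{rep} and the identity \eqref{bdry}. The inequality in \eqref{rep} follows from \eqref{gram}. For $Y(t)=e^{-tD}y$ and $w\in\sD$,
$$\frac d{dt}\ip{ZY}{w}=-\ip{DY}{\La w}-\ip{DY}{Dw}=-\ip{ZY}{\La w}-\ip{B^*Y}{B^*w}.$$
Thus $z^y\in\sZ(Zy)$. Finally, \eqref{zy} follows from \eqref{regret}, \eqref{rep} and \eqref{bdry}.
\end{proof}

We shall use the spectral bands $I_\si=(\frac34\si,\frac78\si]$, $\si>0$. The next lemma is a form of the admissibility criterion of Weiss \cite{Weiss} for normal semigroups. We include the short proof.

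\begin{lemma}\label{schur}
Let $L\ge0$ be self-adjoint on $H$, and let $F$ be a bounded operator from $H$ to a Hilbert space. Suppose that $F=0$ on $\ker L$ and that $\|F\one_{I_\si}(L)\|\le C\si^{3/2}$ for all $\si>0$. Then $\int_0^\infty|Fe^{-tL}y|^2dt\le C'|Ly|^2$ for all $y$ in the domain of $L$.
\end{lemma}

\begin{proof}
For $\si_j=(7/6)^j$, $j\in\mathbb Z$, the bands $I_{\si_j}$ partition $(0,\infty)$. Put $a_j=\si_j|\one_{I_{\si_j}}(L)y|$. Then $|Fe^{-tL}y|\le C\sum_j\si_j^{1/2}e^{-3\si_jt/4}a_j$. The integral is therefore at most
$$C\sum_{j,k}\frac{(\si_j\si_k)^{1/2}}{\si_j+\si_k}a_ja_k\le C\sum_{j,k}\Big(\frac67\Big)^{|j-k|/2}a_ja_k\le C\sum_ja_j^2\le C'|Ly|^2,$$
as claimed.
\end{proof}

\begin{example}
Consider the diagonal system $\dot X_k=-\lambda_kX_k+b_ku_k$, $k\ge1$, with $\lambda_k\ge0$ and $\sup_k|b_k|<\infty$. Condition \eqref{C} is equivalent to $b_k^2\le C(\lambda_k+|b_k|)^3$. So a slow mode must be either strongly actuated, $|b_k|\gtrsim1$, or very weakly actuated, $|b_k|\lesssim\lambda_k^{3/2}$. The two regimes may coexist in this example. We shall see that they cannot coexist for the heat equation.
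\end{example}

\section{Existence of Overtaking Optimal Feedback Controls}

We begin with a reduction, which is the decomposition of \cite[Section 3]{HYZ} applied to $\ker D$. Let $x_0$ be the orthogonal projection of $x$ onto $\ker D$. The component of $X(t)$ in $\ker D$ equals $x_0$ for every control, and $X-x_0$ solves \eqref{state} in $(\ker D)^\perp$. In terms of $(X-x_0,u)$, the running cost again has the form in \eqref{cost}, with a new $\ell$, plus a constant that cancels in all comparisons. For Problem (LQ)$_0$ the new $\ell$ is still zero. Condition \eqref{C} is unaffected. {\it In the existence proofs we may therefore assume $\ker D=\{0\}$.}

\begin{theorem}\label{feedback}
Let \eqref{C} hold. There is a bounded operator $\Theta:H\to U$ with the following properties. For every $x\in H$, the solution $\bar X(t)=e^{t(A+B\Theta)}x$ tends to $x_0$. The control $\bar u=\Theta\bar X$ satisfies, in Problem (LQ)$_0$,
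\begin{equation}\label{est}
\int_0^\infty|\bar u|^2dt\le\kappa|x|^2,\qquad\|(\bar X,\bar u)-z_T\|_T^2=J_T(x;\bar u)-V_T(x)\le\kappa|\bar X(T)-x_0|^2.
\end{equation}
It is the unique overtaking optimal control at $x$, both over $\sU_{loc}$ and over $\sU_0$.
\end{theorem}

\begin{proof}
Assume $\ker D=\{0\}$. We first show that $D$ can be replaced by $Z$ in \eqref{C}. For $\e>0$, \eqref{C} and $E\le D$ give, respectively,
$$\|E^{1/2}(D+\e)^{-1}\|\le\sqrt\kappa,\qquad\|E^{1/2}(D+\e)^{-1}E^{1/2}\|\le1.$$
Apply $E^{1/2}(D+\e)^{-1}$ to the identity $2(D+\e)y=(Zy+2\e y)+Ey$. We get
$$2|E^{1/2}y|\le\sqrt\kappa\,|Zy+2\e y|+|E^{1/2}y|.$$
Letting $\e\to0$, and then using $2D=Z+E$ and $|\La y|\le|Dy|$, we obtain
\begin{equation}\label{equiv}
|E^{1/2}y|\le\sqrt\kappa\,|Zy|,\qquad|Zy|\le2|Dy|\le\big(1+\sqrt{\kappa\|B\|}\,\big)|Zy|,\qquad y\in\sD.
\end{equation}

The operator $Z=2D-E$ is self-adjoint and $Z\ge D$. So $Z$, like $D$, is injective with dense range. By \eqref{equiv} and $|B^*y|\le|Dy|$, the formulas
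\begin{equation}\label{Gamma}
\Gamma Zy=Dy,\qquad KZy=E^{1/2}y,\qquad\Theta Zy=-B^*y
\end{equation}
define bounded operators on $H$. Moreover, $\Gamma$ is an isomorphism and $\|K\|\le\sqrt\kappa$. Put
\begin{equation}\label{loop}
\bar X(t)=\Gamma^{-1}e^{-tD}\Gamma x,\qquad\bar u(t)=\Theta\bar X(t).
\end{equation}
Then $\bar X(t)\to0$. If $x=Zy$, then $(\bar X,\bar u)=z^y\in\sZ(x)$, and \eqref{gram}, \eqref{zy} give
$$\int_0^\infty|\bar u|^2dt\le|Kx|^2,\qquad\|(\bar X,\bar u)-z_T\|_T\le|K\bar X(T)|.$$
By density, the inclusion $(\bar X,\bar u)\in\sZ(x)$ and both inequalities hold for every $x\in H$. This proves $\bar X(t)=e^{t(A+B\Theta)}x$ and \eqref{est}. Finally, for every $u\in\sU_{loc}$ we have $J_T(x;\bar u)-J_T(x;u)\le J_T(x;\bar u)-V_T(x)\to0$.
\end{proof}

\section{General Cost Functionals}

For a general weight we have no explicit solution of the Riccati equation. We shall construct a pair that is optimal up to a correction of finite norm.

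\begin{definition}
A function $f\in L^2_{loc}([0,\infty);\KK)$ is {\it moderate} if $|\ip{f}{\zeta}_T|\le C\|\zeta\|_T$ for all $T>0$ and $\zeta\in\sZ(0)$, and $\lim_{T\to\infty}\ip{f}{\zeta}_T$ exists whenever $\|\zeta\|_\infty<\infty$.
\end{definition}

Recall that $\|\cdot\|_\infty$ is the norm of $L^2(0,\infty;\KK)$. The moderate functions form a linear space containing $L^2(0,\infty;\KK)$.

\begin{lemma}\label{riesz}
If $Wz+\ell$ is moderate for some $z\in\sZ(x)$, then Problem (LQ) has an overtaking optimal control at $x$ over $\sU_{loc}$.
\end{lemma}

\begin{proof}
The elements of $\sZ(0)$ of finite norm form a Hilbert space under $\ip{W\cdot}{\cdot}_\infty$. By the Riesz theorem, it contains a $\bar\zeta$ such that $\bar z=z+\bar\zeta$ satisfies $\ip{W\bar z+\ell}{\zeta}_T\to0$ whenever $\|\zeta\|_\infty<\infty$. The function $W\bar z+\ell$ is moderate. Apply \eqref{expand} at $\bar z$. The difference of costs tends to $\ip{W\zeta}{\zeta}_\infty\ge0$ if $\|\zeta\|_\infty<\infty$, and to $+\infty$ otherwise.
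\end{proof}

For $\si\ge0$, let
$$G_\si=\{(\xi,v)\in\sD\times U\mid(\si+\La)\xi=Bv\}\subseteq\KK.$$
For $\si>0$ this is the graph of $(\si-A)^{-1}B$. The space $G_0$ consists of the steady states, and it is the orthogonal complement of the range of $M$. We also note that \eqref{C} and \eqref{ric} imply
\begin{equation}\label{interp}
|Nw|^2\le2|E^{1/2}w|\,|E^{1/2}Dw|\le2\kappa|Dw|\,|D^2w|
\end{equation}
for $w$ in the domain of $D^2$.

\begin{lemma}\label{slow}
Let \eqref{C} hold. If $h:[0,\infty)\to G_0^\perp$ is bounded and locally Lipschitz, and $\int_0^\infty t|\dot h(t)|^2dt<\infty$, then $h$ is moderate.
\end{lemma}

\begin{proof}
For $\zeta\in\sZ(0)$, let $\eta(t)$ be the orthogonal projection of $\int_0^t\zeta(s)ds$ onto $G_0^\perp$. By \eqref{rep},
$$|\eta(t)|=\sup_{|My|\le1}\ip{\eta(t)}{My}=\sup_{|Dy|\le1}\int_0^t\ip{\zeta(s)}{Ne^{-(t-s)D}y}\,ds.$$
If $|Dy|\le1$, then $\int_0^\infty|Ne^{-tD}y|^2dt\le\kappa$ by \eqref{gram}, and $|Ne^{-tD}y|\le Ct^{-1/2}$ by \eqref{interp}. Hence, for $0\le t_0\le t$,
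$$|\eta(t)|\le C\int_0^{t_0}\frac{|\zeta(s)|}{\sqrt{t-s}}\,ds+\sqrt\kappa\Big(\int_{t_0}^t|\zeta(s)|^2ds\Big)^{1/2}.$$
Taking $t_0=0$ gives $|\eta(t)|\le\sqrt\kappa\|\zeta\|_t$. Letting $t\to\infty$ and then $t_0\to\infty$ shows that $\eta(t)\to0$ if $\|\zeta\|_\infty<\infty$. Taking $t_0=t$ gives
$$t^{-1/2}|\eta(t)|\le C\int_0^1(1-\theta)^{-1/2}|\zeta(\theta t)|\,d\theta.$$
Since $\int_0^1[\theta(1-\theta)]^{-1/2}d\theta<\infty$, Minkowski's inequality yields $\int_0^Tt^{-1}|\eta(t)|^2dt\le C\|\zeta\|_T^2$. Both required properties now follow from
$$\ip{h}{\zeta}_T=\ip{h(T)}{\eta(T)}-\int_0^T\ip{\dot h(t)}{\eta(t)}\,dt$$
and the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{general}
Let \eqref{C} hold. For every weight $W$, every $\ell\in\KK$ and every $x\in H$, Problem (LQ) has a unique overtaking optimal control over $\sU_{loc}$.
\end{theorem}

\begin{proof}
Assume $\ker D=\{0\}$. We complexify the spaces when taking Laplace transforms. Let $\Sigma=\{\lambda\ne0\mid|\arg\lambda|\le3\pi/4\}$, and let $p:\KK\to H$ be the first coordinate. The Laplace transform of the pair \eqref{loop} is $\cR(\lambda)x$, where
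$$\cR(\lambda)=\binom I\Theta\Gamma^{-1}(\lambda+D)^{-1}\Gamma.$$
It is holomorphic off $(-\infty,0]$. On $\Sigma$ it satisfies $\|\cR(\lambda)\|\le C/|\lambda|$ and
\begin{equation}\label{right}
(\lambda+\La,\,-B)\,\cR(\lambda)=I.
\end{equation}

{\it Step 1. A better bound on steady states.} We claim that
\begin{equation}\label{half}
|\cR(\lambda)p\gamma|\le C|\lambda|^{-1/2}|\gamma|,\qquad\gamma\in G_0,\ \lambda\in\Sigma.
\end{equation}
Let $\gamma=(\xi,v)$ and $\si=|\lambda|$. Since $(\si+D)(\lambda+D)^{-1}$ is uniformly bounded on $\Sigma$, it suffices to estimate $(\si+D)^{-1}\Gamma\xi$. By \eqref{Gamma}, $2\Gamma\xi=\xi+E^{1/2}K\xi$. For the second summand, $E\le D$ gives $\|(\si+D)^{-1}E^{1/2}\|\le\si^{-1/2}$. For the first, let $y\in\sD$ and $w=(\si+D)^{-1}y$. From $\La\xi=Bv$ and \eqref{interp},
$$|\ip{(\si+D)^{-1}\xi}{Dy}|=|\ip{\xi}{Dw}|=|\ip{\gamma}{Nw}|\le(2\kappa/\si)^{1/2}|\gamma|\,|Dy|.$$
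The range of $D$ is dense, so \eqref{half} follows.

{\it Step 2. Construction of a pair.} Let $P$ be the projection of $\KK$ onto $G_0$ that is orthogonal for $\ip{W\cdot}{\cdot}$. Then $W(I-P)$ takes values in $G_0^\perp$. The steady state $\bar\gamma=-PW^{-1}\ell$ satisfies $W\bar\gamma+\ell\in G_0^\perp$. Set
$$x'=x-p\bar\gamma,\qquad\cF(\lambda)=\lambda\cR(\lambda)pP,\qquad\widehat f_k(\lambda)=\cF(\lambda)^k\cR(\lambda)x',\quad k=0,1,2.$$
By Step 1, $\|\cF(\lambda)\|\le C\min(1,|\lambda|^{1/2})$. Thus $|\widehat f_k(\lambda)|\le C|\lambda|^{-1}\min(1,|\lambda|^{k/2})$ on $\Sigma$.

A holomorphic function bounded by $C/|\lambda|$ on $\Sigma$ is the Laplace transform of a bounded smooth function on $(0,\infty)$. That function is given by the inversion integral over the rays $\arg\lambda=\pm2\pi/3$, $|\lambda|\ge1/t$, joined by an arc of radius $1/t$; see \cite[Theorem 2.6.1]{ABHN} and its proof. Estimating this integral and its derivative, we obtain $\KK$-valued functions $f_k$ with
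\begin{equation}\label{fk}
|f_k(t)|+t|\dot f_k(t)|\le C\min(1,t^{-k/2}).
\end{equation}
In addition, $f_0$ is the pair \eqref{loop} starting at $x'$, so
\begin{equation}\label{f0}
\int_0^\infty t|\dot f_0|^2dt\le C\int_0^\infty t|De^{-tD}\Gamma x'|^2dt=\frac C4|\Gamma x'|^2.
\end{equation}
Put $f=(I-P)(f_0+f_1)+f_2$. Then $\widehat f=\widehat f_0-(P-\cF)(\widehat f_0+\widehat f_1)$. Since $P$ maps into $G_0$, \eqref{right} gives
$$(\lambda+\La,\,-B)(P-\cF(\lambda))=\lambda pP-\lambda pP=0.$$
Hence $(\lambda+\La,\,-B)\widehat f(\lambda)=x'$. By uniqueness of Laplace transforms, $f\in\sZ(x')$. Therefore $z=\bar\gamma+f$ belongs to $\sZ(x)$.

{\it Step 3. Conclusion.} Define
$$h(t)=W\bar\gamma+\ell+W(I-P)(f_0+f_1)(\max(t,1)).$$
By \eqref{fk} and \eqref{f0}, Lemma \ref{slow} applies to $h$. The difference $Wz+\ell-h$ is bounded on $(0,1)$ and equals $Wf_2=O(1/t)$ for $t\ge1$, so it is square integrable. Thus $Wz+\ell$ is moderate, and Lemma \ref{riesz} completes the proof.
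\end{proof}

\section{Non-Existence of Overtaking Optimal Controls and the Criterion}

We now show that \eqref{C} is necessary. The first step turns a lower bound for each competitor into a bound that is uniform over competitors.

\begin{lemma}\label{baire}
Let $(X,u)=z\in\sZ(x)$, with $u$ good at $x$. Then $\sup_{T>0}\|z-z_T\|_T<\infty$. Consequently,
\begin{equation}\label{cauchy}
\sup_{0<T\le T'<\infty}\|z_{T'}-z_T\|_T<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Write $j_T(v)=J_T(x;u+v)-J_T(x;u)$. The closed sets $\{v\mid j_T(v)\ge-k\hbox{ for all }T\}$, $k\ge1$, cover $\sU_0$. By Baire's theorem, one of them contains a closed ball, with center $v_0$ and radius $\e>0$.

Compactly supported controls with integral zero are dense in $\sU_0$, so we may take $v_0$ of this kind. Its primitive $w(s)=\int_0^sv_0$ is supported in some $[0,t_0]$. For $t>t_0$, the corresponding state is
$$\xi_0(t)=-\int_0^{t_0}\La e^{-(t-s)\La}Bw(s)\,ds,$$
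which is $O(1/t)$ as $t\to\infty$. Thus $\zeta_0=(\xi_0,v_0)$ has finite norm on $(0,\infty)$.

Let $\zeta=(\xi,v)\in\sZ(0)$ with $\|\zeta\|_T\le\e$, and replace $v$ by zero after time $T$. By \eqref{expand},
$$j_T(v_0+v)+j_T(-v_0)=\ip{W(\zeta_0+\zeta)}{\zeta_0+\zeta}_T+\ip{W\zeta_0}{\zeta_0}_T+2\ip{W(z-z_T)}{\zeta}_T.$$
The left side is bounded below, and the first two terms on the right are bounded above, independently of $T$ and $\zeta$. Hence $\ip{W(z-z_T)}{\zeta}_T\ge-C$. Choosing for $\zeta$ the negative multiple of $z-z_T$ of norm $\e$ proves the first assertion. The second follows from $\|z_{T'}-z_T\|_T\le\|z_{T'}-z\|_{T'}+\|z-z_T\|_T$.
\end{proof}

Let $H_\si$ be the range of $\one_{I_\si}(D)$. The link between solvability and \eqref{C} is the following estimate:
\begin{equation}\label{band}
|\ip{\xi}{y}|\le C_0\,\si^{1/2}|\gamma|\,|y|,\qquad\forall\si>0,\ \gamma=(\xi,v)\in G_\si,\ y\in H_\si.
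\end{equation}

\begin{lemma}\label{toband}
Each of the following implies \eqref{band} for some $C_0$.

{\rm(a)} Problem (LQ)$_0$ has a good control at every point of a non-meager subset of $H$.

{\rm(b)} For some weight $W$ and every $\ell\in\KK$, Problem (LQ) has a good control at $x=0$.
\end{lemma}

\begin{proof}
We first prove, in both cases, that
\begin{equation}\label{dagger}
|\ip{\xi(T)}{e^{-TD}y}|\le C|Dy|\,\|\zeta\|_T,\qquad\forall T>0,\ y\in\sD,\ \zeta=(\xi,v)\in\sZ(0).
\end{equation}

In case (a), \eqref{cauchy} and the Banach--Steinhaus theorem give $\|z_{T'}-z_T\|_T\le C|x|$ for all $x$ and $T\le T'$. Take $x=Zy$ and let $T'\to\infty$. By \eqref{zy}, $\|z^y-z_T\|_T\le C|Zy|\le2C|Dy|$. Now \eqref{dagger} follows from \eqref{regret} and \eqref{bdry}.

In case (b), the same argument gives $\|z_{T'}-z_T\|_T\le C|\ell|$. Take $\ell=My$. By \eqref{rep}, the minimizer satisfies
\begin{equation}\label{euler}
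\ip{Wz_T}{\zeta}_T=\ip{\xi(T)}{y},\qquad\forall\zeta\in\sZ(0),
\end{equation}
and hence $\|z_T\|_T\le C|E^{1/2}y|$. Extend $z_{T'}$ by zero after time $T'$. Along a sequence $T'\to\infty$, it converges weakly in $L^2(0,\infty;\KK)$ to some $\zeta_*=(\xi_*,v_*)\in\sZ(0)$. By \eqref{euler}, $\ip{W\zeta_*}{\zeta_*}_\infty=\lim\ip{\xi_*(T')}{y}$. This limit is zero, because \eqref{rep} represents $\ip{\xi_*(\cdot)}{y}$ as a convolution of two $L^2$ functions. Thus $\zeta_*=0$, and
$$\|z_T\|_T\le\liminf\|z_{T'}-z_T\|_T\le C|My|=C|Dy|.$$
By \eqref{euler}, $|\ip{\xi(T)}{y}|\le C|Dy|\,\|\zeta\|_T$ for all $y\in\sD$. Replacing $y$ by $e^{-TD}y$ gives \eqref{dagger}.

Now let $\gamma=(\xi,v)\in G_\si$ and $y\in H_\si$. Let $\tilde\zeta=(\tilde\xi,\tilde v)\in\sZ(0)$ be generated by $\tilde v(t)=e^{\si t}\one_{[0,1/\si]}(t)v$. Then $\tilde\xi(t)=(e^{\si t}-e^{-t\La})\xi$ for $t\le1/\si$, and $|\tilde\xi|$ does not increase afterwards. So $\|\tilde\zeta\|_T\le C\sqrt T\,|\gamma|$. Taking the Laplace transform at $\si$ gives $\xi=\si\int_0^\infty e^{-\si T}\tilde\xi(T)\,dT$. We apply \eqref{dagger} to $e^{TD}y$, which is well defined for $y\in H_\si$, and obtain
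$$|\ip{\xi}{y}|\le C\si^2|\gamma|\,|y|\int_0^\infty\sqrt T\,e^{-\si T/8}dT=C_0\,\si^{1/2}|\gamma|\,|y|.$$
This is \eqref{band}.
\end{proof}

If $Dy=\si y$, then \eqref{syl} says that $Ny\in G_\si$, so $Ny$ is a natural test vector for an estimate like \eqref{band}. The bands $I_\si$ were chosen close enough to $\si$ for this idea to work up to an error that can be absorbed.

\begin{lemma}\label{fromband}
Estimate \eqref{band} implies \eqref{C}.
\end{lemma}

\begin{proof}
Fix $\si$ with $H_\si\ne\{0\}$, and let $\alpha=\sup\{\ip{Ey}{y}\mid y\in H_\si,\ |y|=1\}\le\|B\|$. For $w,w'\in H_\si$ we have $|\ip{Ew}{w'}|\le\alpha|w|\,|w'|$. By \eqref{ric},
\begin{equation}\label{Nw}
|Ew|^2\le|Nw|^2=2\ip{Ew}{Dw}\le2\si\alpha|w|^2,\qquad w\in H_\si.
\end{equation}
Let $y\in H_\si$ with $|y|=1$. The vectors $y_1=(\si-D)y$ and $y_2=(\si+D)^{-1}y$ lie in $H_\si$, with $|y_1|\le\si/4$ and $|y_2|\le1/\si$. Let $\gamma=(\xi,v)$ be the element of $G_\si$ with $v=B^*y$. From \eqref{syl} and from $\La=D-E$, respectively,
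$$\xi=Ey-(\si+\La)^{-1}Ey_1,\qquad(\si+\La)^{-1}y=y_2+(\si+\La)^{-1}Ey_2.$$
Hence $|\gamma|\le|Ny|+\si^{-1}|Ey_1|\le\frac54(2\si\alpha)^{1/2}$, and
$$\ip{\xi}{y}=\ip{Ey}{y}-\ip{Ey_1}{y_2}-\ip{Ey_1}{(\si+\La)^{-1}Ey_2}\ge\ip{Ey}{y}-\frac\alpha4-\frac\alpha2.$$
Insert these bounds in \eqref{band} and take the supremum over $y$. We get $\alpha/4\le\frac54C_0\si(2\alpha)^{1/2}$, that is, $\alpha\le50C_0^2\si^2$. By \eqref{Nw}, $\|N\one_{I_\si}(D)\|\le10C_0\si^{3/2}$. Lemma \ref{schur} and \eqref{gram} now give \eqref{C}.
\end{proof}

We can now state the criterion. For $\si>0$, let $\Pi_\si$ be the orthogonal projection of $\KK$ onto $G_\si$.

\begin{theorem}\label{main}
Let {\rm(H)} hold. The following are equivalent.

{\rm(i)} Problem (LQ)$_0$ has an overtaking optimal control over $\sU_{loc}$ at every $x\in H$.

{\rm(ii)} Problem (LQ)$_0$ has an overtaking optimal control over $\sU_0$ at every $x\in H$.

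{\rm(iii)} Problem (LQ)$_0$ has a good control at every point of a non-meager subset of $H$.

{\rm(iv)} For some weight $W$ (equivalently, for every weight $W$), Problem (LQ) has an overtaking optimal control over $\sU_{loc}$ for all $x\in H$ and all $(q,\rho)\in H\times U$.

{\rm(v)} Condition \eqref{C} holds for some $\kappa>0$.

{\rm(vi)} There is a constant $C$ such that $\|\Pi_\si-\Pi_\tau\|\le C|\si-\tau|^{1/2}$ for all $\si,\tau>0$.

{\rm(vii)} There is a constant $C$ such that for all $\si>0$, $v\in U$ and $y\in\sD$, with $\xi=(\si-A)^{-1}Bv$,
\begin{equation}\label{res}
\si\ip{\xi}{y}^2\le C\big(|\xi|^2+|v|^2\big)\big(|(\si-A)y|^2+|B^*y|^2\big).
\end{equation}
\end{theorem}

\begin{proof}
By Theorems \ref{feedback} and \ref{general}, (v) implies (i), (ii), and (iv) for every weight. Each of (i) and (ii) implies (iii). By Lemmas \ref{toband} and \ref{fromband}, (v) follows from (iii), and also from (iv) for one weight.

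(v) $\Rightarrow$ (vi). Let $\gamma=(\xi,v)\in G_\si$, $y\in\sD$, and $w=(\si+D)^{-1}y=\int_0^\infty e^{-\si t}e^{-tD}y\,dt$. Then $\ip{\xi}{y}=\ip{\xi}{(\si+\La)w+Ew}=\ip{\gamma}{Nw}$. By \eqref{gram} and \eqref{C},
$$|\ip{\xi}{y}|\le(2\si)^{-1/2}|\gamma|\,|E^{1/2}y|\le C\si^{-1/2}|\gamma|\,|Dy|.$$
The space $G_\tau^\perp$ consists of the vectors $\nu=((\tau+\La)y,-B^*y)$, $y\in\sD$. They satisfy $|\nu|\ge|Dy|$ and
\begin{equation}\label{angle}
\ip{\gamma}{\nu}=(\tau-\si)\ip{\xi}{y}.
\end{equation}
Thus $\|(I-\Pi_\tau)\Pi_\si\|\le C\si^{-1/2}|\si-\tau|$. Interchanging $\si$ and $\tau$ and adding, we get
$$\|\Pi_\si-\Pi_\tau\|\le C\min(\si,\tau)^{-1/2}|\si-\tau|.$$
Summing over finer and finer partitions of the interval between $\si$ and $\tau$ gives $\|\Pi_\si-\Pi_\tau\|\le C|\sqrt\si-\sqrt\tau|\le C|\si-\tau|^{1/2}$.

(vi) $\Rightarrow$ (vii). Take $\tau=2\si$ in \eqref{angle}. Then use $|\ip{\gamma}{\nu}|\le\|\Pi_\si-\Pi_{2\si}\|\,|\gamma|\,|\nu|$ and $|(2\si+\La)y|\le2|(\si+\La)y|$.

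(vii) $\Rightarrow$ (v). For $y\in H_\si$, the last factor in \eqref{res} is at most $(\si|y|+|Dy|)^2\le4\si^2|y|^2$. So \eqref{band} holds, and Lemma \ref{fromband} applies.
\end{proof}

By (iii), the failure of \eqref{C} has a strong consequence for Problem (LQ)$_0$. At a generic initial state, every control $u$ admits a perturbation $v\in\sU_0$ with $\limsup_{T\to\infty}[J_T(x;u)-J_T(x;u+v)]=+\infty$.

The next two results describe the two basic ways in which \eqref{C} can hold. The first is the classical case.

\begin{proposition}\label{stab}
If $D$ is uniformly positive, then \eqref{C} holds and $A+B\Theta$ generates an exponentially stable semigroup. Otherwise, the set of $x$ at which Problem (LQ)$_0$ admits a control of finite total cost is meager.
\end{proposition}

\begin{proof}
The first assertion follows from $E\le\|B\|$ and \eqref{loop}. Suppose that the set in question is non-meager. By the Banach--Steinhaus theorem, $\|z_T\|_T=V_T(x)^{1/2}\le C|x|$ for all $x$ and $T$. Take $x=y\in\sD$ and write $z_T=(X,u)$. By \eqref{dual}, $|y|^2=\ip{X(t)}{y}+\ip{z_T}{My}_t$ for $t\le T$. Averaging over $t$ gives
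$$|y|^2\le C|y|\big(T^{-1/2}|y|+T^{1/2}|Dy|\big).$$
For large $T$, this shows that $D$ is uniformly positive.
\end{proof}

\begin{corollary}\label{decay}
Let $A$ be injective. If
\begin{equation}\label{32}
\sup_{t>0}t^{3/2}\|e^{tA}B\|<\infty,
\end{equation}
then the conditions of Theorem \ref{main} hold. If $\dim U<\infty$, the converse is also true.
\end{corollary}

\begin{proof}
Taking $t=1/\si$ in \eqref{32} gives $\|B^*\one_{I_\si}(\La)\|\le C\si^{3/2}$. Let $y\in\sD$ and $w(t)=e^{-t\La}y$. Then $w(t)\to0$, and $-\frac d{dt}\ip{Ew}{w}\le|B^*w|^2$ by \eqref{ric}. Lemma \ref{schur} yields
$$\ip{Ey}{y}\le\int_0^\infty|B^*e^{-t\La}y|^2dt\le C|\La y|^2\le C|Dy|^2.$$

Conversely, let $\dim U<\infty$ and let the conditions of Theorem \ref{main} hold. By (vi), $\Pi_\si$ converges in norm to a compact operator as $\si\to0$. Suppose that $\|(\si+\La)^{-1}B\|$ is unbounded. Then there are $\si_k\to0$ and unit vectors $(\xi_k,v_k)\in G_{\si_k}$ with $v_k\to0$. By compactness, a subsequence converges to a unit vector $(\xi,0)$. Since $\La\xi_k=Bv_k-\si_k\xi_k\to0$, we get $\La\xi=0$, a contradiction.

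So $(\si+\La)^{-1}B$ is uniformly bounded. Taking $y=(\si+\La)^{-1}w$ in \eqref{res}, with $w\in H$ arbitrary, gives $\|(\si+\La)^{-2}B\|\le C\si^{-1/2}$. Since $\|(t^{-1}+\La)^2e^{-t\La}\|\le Ct^{-2}$, \eqref{32} follows.
\end{proof}

\section{The Heat Equation}

Let $d\ge1$, $H=U=L^2(\R^d)$, and $A=\Delta$ with $\sD=H^2(\R^d)$. Let $B$ be multiplication by a real function $\beta\in L^\infty(\R^d)$. Equation \eqref{heat0} is the case $\beta=\one_\omega$. In this section $\|\cdot\|_2$ is the norm of $L^2(\R^d)$, and $\mu$ is the measure with density $\beta^2$. We say that
$$\begin{array}{ll}
\beta\hbox{ is {\it thick} if}&\displaystyle\inf_{a\in\R^d}\mu(\cO_r(a))>0\ \hbox{ for some }r>0,\\[3mm]
\beta\hbox{ is {\it thin} if}&\displaystyle\sup_{a\in\R^d,\ r\ge1}r^{6-d}\mu(\cO_r(a))<\infty.
\end{array}$$

\begin{theorem}\label{heat}
For the system $\partial_tX=\Delta X+\beta u$ on $\R^d$, the conditions of Theorem \ref{main} hold if and only if $\beta$ is thick or thin. If $\beta$ is not thick, then outside a meager set of initial states every control has infinite total cost in Problem (LQ)$_0$.
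\end{theorem}

For necessity we show that a certain capacity of $\mu$ in a ball depends continuously on the center, but cannot take intermediate values. Fix $a\in\R^d$ and $r>0$, and put $\cO=\cO_r(a)$ and $\si=r^{-2}$. For $f\in L^2(\mu)$, let $\xi_f=(\si-\Delta)^{-1}(\beta^2f)$, so that $(\xi_f,\beta f)\in G_\si$. Define
\begin{equation}\label{cap}
c(a,r)=\max\Big\{2\int f\,d\mu-\int f^2d\mu-\|\xi_f\|_2^2\Bigm|f\in L^2(\mu),\ f\ge0,\ f=0\hbox{ outside }\cO\Big\}.
\end{equation}
The maximum is attained, since the functional is continuous and strongly concave on a closed convex cone.

\begin{lemma}\label{capacity}
Let $f$ be the maximizer, and let $\varphi=(\si-\Delta)^{-1}\xi_f$. Then $\varphi\ge0$, $f=(1-\varphi)_+$ holds $\mu$-a.e.\ in $\cO$, and
\begin{equation}\label{equil}
c(a,r)=\int f\,d\mu=\int f^2d\mu+\|\xi_f\|_2^2\le\mu(\cO).
\end{equation}
Moreover, $c(\cdot,r)$ is continuous.
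\end{lemma}

\begin{proof}
The resolvent of $\Delta$ has a positive kernel, so $\xi_f\ge0$ and $\varphi\ge0$. The optimality condition says that $1-\varphi-f\le0$ $\mu$-a.e.\ in $\cO$, with equality where $f>0$. Thus $f=(1-\varphi)_+\le1$ there. Integrating $f(1-\varphi-f)=0$ against $\mu$ gives \eqref{equil}.

For another center $a'$, use $f\one_{\cO_r(a')}$ as a competitor. By positivity of the kernel, the two quadratic terms in \eqref{cap} do not increase. Hence $c(a',r)\ge c(a,r)-2\mu(\cO_r(a)\setminus\cO_r(a'))$. Continuity follows by symmetry.
\end{proof}

The test function in the next proof is obtained by the smooth truncation of positive potentials due to Maz'ya and Adams; see \cite[Section 3.3]{AH}.

\begin{lemma}\label{gap}
Suppose that \eqref{res} holds. There are constants $\e_0,C_1>0$, independent of $a$ and $r$, such that
$$c(a,r)\le\e_0r^{d-4}\quad\Longrightarrow\quad c(a,r)\le C_1r^{d-6}.$$
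\end{lemma}

\begin{proof}
Write $c=c(a,r)$, and assume $c\le\e_0r^{d-4}$, with $\e_0\le1$ to be chosen. Let $f$ and $\varphi$ be as in Lemma \ref{capacity}. Since $\beta^2f$ is bounded and compactly supported, $\varphi$ belongs to $W^{4,m}(\R^d)$ for all $1<m<\infty$. This justifies the computations below. By \eqref{equil},
\begin{equation}\label{phi}
r^{-4}\|\varphi\|_2^2+2r^{-2}\|\nabla\varphi\|_2^2+\|\nabla^2\varphi\|_2^2=\|(\si-\Delta)\varphi\|_2^2\le c.
\end{equation}
Integration by parts gives
$$\int\frac{|\nabla\varphi|^4}{(1+\varphi)^2}=\int\frac{{\rm div}(|\nabla\varphi|^2\nabla\varphi)}{1+\varphi}\le C\|\nabla^2\varphi\|_2\Big(\int\frac{|\nabla\varphi|^4}{(1+\varphi)^2}\Big)^{1/2},$$
and therefore
\begin{equation}\label{mazya}
\int\frac{|\nabla\varphi|^4}{(1+\varphi)^2}\le Cc.
\end{equation}

Choose $\chi\in C_c^\infty(\cO)$ with $0\le\chi\le1$, $\chi=1$ on $\cO_{r/2}(a)$, and $|\nabla^j\chi|\le Cr^{-j}$ for $j=1,2$. Put
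$$y=\chi\,(1-\varphi)_+^3\in H^2(\R^d).$$
Pointwise,
$$|(\si-\Delta)y|\le C\Big(r^{-2}\one_\cO+r^{-1}|\nabla\varphi|+|\Delta\varphi|+\frac{|\nabla\varphi|^2}{1+\varphi}\Big).$$
Also $0\le y\le f$ holds $\mu$-a.e. So \eqref{equil}--\eqref{mazya} yield
\begin{equation}\label{upper}
\|(\si-\Delta)y\|_2^2+\|\beta y\|_2^2\le C(r^{d-4}+c)\le Cr^{d-4}.
\end{equation}

On the other hand, $y\ge\chi(1-3\varphi)$, and $\|\varphi\|_2\le\e_0^{1/2}r^{d/2}$ by \eqref{phi}. If $\e_0$ is small enough, depending only on $d$, then
$$\int y\ge|\cO_{r/2}(a)|-3|\cO|^{1/2}\|\varphi\|_2\ge\tfrac12|\cO_{r/2}(a)|.$$
The kernel of $(\si-\Delta)^{-1}=\int_0^\infty e^{-\si t}e^{t\Delta}dt$ is at least $C^{-1}r^{2-d}$ on $\cO\times\cO$, as one sees by keeping only $r^2\le t\le2r^2$. Since $f$ and $y$ are non-negative,
\begin{equation}\label{lower}
\ip{\xi_f}{y}\ge C^{-1}r^{2-d}\int f\,d\mu\int y\ge C^{-1}r^2c.
\end{equation}
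Apply \eqref{res} with $v=\beta f$. By \eqref{equil}, \eqref{upper} and \eqref{lower}, we get $r^{-2}(r^2c)^2\le Cc\,r^{d-4}$. Thus $c\le C_1r^{d-6}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{heat}]
Let $\delta(r)=r^{-d}\sup_a\mu(\cO_r(a))$, a bounded measurable function of $r>0$. Covering $\R^d$ by a grid of cubes of diameter $r$, and then by one of diameter $\sqrt t$, we see that
\begin{equation}\label{density}
\delta(r')\le C\delta(r)\quad(r'\ge r),\qquad\|e^{t\Delta}(\beta^2)\|_{L^\infty}\le C\delta(\sqrt t\,).
\end{equation}

{\it Step 1. Thickness.} Let $\beta$ be thick. Tile $\R^d$ by congruent cubes $\mathcal Q$ so large that $\inf\mu(\mathcal Q)>0$. If $y_{\mathcal Q}$ is the mean of $y\in H^2(\R^d)$ over $\mathcal Q$, then
$$\mu(\mathcal Q)\,y_{\mathcal Q}^2\le2\int_{\mathcal Q}\beta^2y^2+2\|\beta\|_{L^\infty}^2\int_{\mathcal Q}(y-y_{\mathcal Q})^2.$$
The Poincar\'e inequality and summation over $\mathcal Q$ give $\|y\|_2^2\le C(\|\beta y\|_2^2+\|\nabla y\|_2^2)$. Since $\|\nabla y\|_2^2\le\|y\|_2\|\Delta y\|_2$, the operator $D$ is uniformly positive.

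Conversely, suppose that $D$ is uniformly positive. Testing with the cutoff $\chi$ above gives $r^d\le C(r^{d-4}+\mu(\cO_r(a)))$ for all $a$ and $r$, so $\beta$ is thick. Proposition \ref{stab} now shows that thickness implies \eqref{C}, and it also proves the last assertion of the theorem.

{\it Step 2. Thinness is sufficient.} By Jensen's inequality, $|e^{t\Delta}y|^2\le e^{t\Delta}(y^2)$. If $\beta$ is thin, then $\delta(r)\le Cr^{-6}$ for all $r>0$, and \eqref{density} gives
$$\|\beta e^{t\Delta}y\|_2^2\le\int y^2\,e^{t\Delta}(\beta^2)\le Ct^{-3}\|y\|_2^2.$$
Thus \eqref{32} holds, and Corollary \ref{decay} applies.

{\it Step 3. A bound on the capacity.} Suppose that the conditions of Theorem \ref{main} hold and that $\beta$ is not thick. By \eqref{equil}, $\inf_ac(a,r)=0$ for every $r$. Fix $r_0\ge1$ with $C_1r_0^{-2}<\e_0$, and let $r\ge r_0$. By Lemma \ref{gap}, the continuous function $c(\cdot,r)$ omits the non-empty interval $(C_1r^{d-6},\e_0r^{d-4}]$. Since $\R^d$ is connected,
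\begin{equation}\label{small}
c(a,r)\le C_1r^{d-6},\qquad\forall a\in\R^d,\ r\ge r_0.
\end{equation}

{\it Step 4. From capacity to measure.} Put $\Psi(r)=\int_0^rs^3\delta(s)\,ds$. By \eqref{density}, $r^4\delta(r)\le C\Psi(r)$. Splitting the next integral at $t=r^2$, we obtain
$$\|(r^{-2}-\Delta)^{-2}(\beta^2)\|_{L^\infty}\le C\int_0^\infty te^{-t/r^2}\delta(\sqrt t\,)\,dt\le C\Psi(r).$$
Let $\cO=\cO_r(a)$ and $g=\one_\cO$. By positivity,
$$\|\xi_g\|_2^2=\int_\cO(r^{-2}-\Delta)^{-2}(\beta^2g)\,d\mu\le C\Psi(r)\mu(\cO).$$
Taking $f=(1+C\Psi(r))^{-1}g$ in \eqref{cap} gives $c(a,r)\ge\mu(\cO)/(1+C\Psi(r))$. Together with \eqref{small}, this yields
\begin{equation}\label{gronwall}
\delta(r)\le Cr^{-6}(1+\Psi(r)),\qquad r\ge r_0.
\end{equation}
Hence $\Psi'(r)\le Cr^{-3}(1+\Psi(r))$ for almost every $r\ge r_0$. By Gronwall's inequality, $\Psi$ is bounded. Then \eqref{gronwall} and the boundedness of $\delta$ give $\delta(r)\le Cr^{-6}$ for all $r\ge1$. So $\beta$ is thin.
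\end{proof}

\begin{example}
Let us say that $\beta$ (or $\omega$, if $\beta=\one_\omega$) is {\it solvable} if Problem (LQ)$_0$ has an overtaking optimal control at every $x\in L^2(\R^d)$. Theorem \ref{heat} gives the following.

(a) For $d\le5$, a set of positive measure is solvable if and only if it is thick. In these dimensions, solvability at all initial states is equivalent to stabilizability.

(b) For $d=6$, the solvable sets are the thick sets and the sets of finite measure.

(c) A bounded set of positive measure is solvable if and only if $d\ge6$. More generally, the unit neighborhood of a linear subspace of dimension $k<d$ is solvable if and only if $d-k\ge6$.

(d) A half-space is not solvable in any dimension.

(e) For $d\ge7$ and $\theta>0$, the everywhere positive function $\beta(a)=(1+|a|)^{-\theta}$ is solvable if and only if $\theta\ge3$.
\end{example}

\section{Concluding Remarks}

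For self-adjoint non-positive $A$ and bounded $B$, Theorem \ref{main} determines when the overtaking criterion solves the LQ problem for all data. It can do so when the system is approximately controllable and not stabilizable, a situation with no finite-dimensional counterpart. The heat equation in $\R^6$ controlled from a ball is an example. There the total cost is infinite at a generic initial state, yet the finite horizon optimal controls converge in $L^2$ to an overtaking optimal control given by a bounded feedback.

The results have the following limits. They do not cover non-self-adjoint or exponentially unstable generators, boundary controls, control constraints, degenerate weights, or time-dependent nonhomogeneous terms. For a general weight, our proof of necessity varies the linear terms $(q,\rho)$; necessity from variation of $x$ alone is proved only for Problem (LQ)$_0$. Finally, we make no assertion about weakly overtaking optimal controls when \eqref{C} fails, since the proof of Lemma \ref{baire} needs a lower bound at all large horizons.

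\end{document}
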